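# Learning at a Kernel Fixed Point: The Simplicity Bias of Narrow and Wide Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the kernel of a multi-layer perceptron (MLP) is attracted to a unique fixed point, a very deep random network is nearly constant. This has been proposed as a mechanism for the simplicity bias of deep learning. It leaves open how the prior weights the non-constant functions, which are the ones a posterior needs. We answer this question up to a polynomial, for ReLU and leaky ReLU networks with iid Gaussian weights and biases throughout the ordered phase. Condition a sufficiently deep network of width $N$ on computing a non-constant Boolean function. The negative log-probability that it computes $f$ is then equivalent to $\min\{K(f),N+S(f)\}$, up to polynomials in these quantities and the input dimension. Here $K(f)$ is the squared norm of the maximum margin kernel classifier and $S(f)$ is the circuit size. The polynomials depend on neither width nor depth. It follows that the prior obeys a simplicity bound in terms of circuit size, that random interpolating networks of polynomial width learn all small circuits however deep they are made, and that networks of superpolynomial width favour only the functions that their Gaussian process favours.

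## 1 Background — Deep neural networks and kernel fixed points

We first recall the model and its infinitely wide limit. Inputs lie in $\mathcal X=\{-1,1\}^d$ with $d\ge2$. The activation is $\psi(z)=\max(z,\alpha z)$ with $0\le\alpha<1$, which covers the ReLU and the leaky ReLU (LReLU). An MLP with $L$ hidden layers of width $N$ is given by $a_0(x)=x$ and
$$h_{l}(x)=W_{l}a_{l-1}(x)+b_{l},\qquad a_l(x)=\psi(h_l(x)),\qquad F(x)=h_{L+1}(x)\in\mathbb R .$$
The parameters are independent centred Gaussians. Biases have variance $\sigma_b^2$. Weights have variance $\sigma_w^2/d$ in the first layer and $\sigma_w^2/N$ afterwards.

As $N\to\infty$, $F$ converges to a Gaussian process (GP) with covariance $k_L$ (Neal 1995; Matthews et al. 2018). This kernel is a function of $\rho=x\cdot y/d$, and satisfies
$$k_0(\rho)=\sigma_b^2+\sigma_w^2\rho,\qquad k_{l+1}(\rho)=\sigma_b^2+\sigma_w^2\,\mathbb E[\psi(Z)\psi(\tilde Z)],$$
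where $Z,\tilde Z$ are centred jointly Gaussian variables with variances $k_l(1)$ and covariance $k_l(\rho)$. We assume throughout that
$$\sigma_b>0,\qquad 0<\lambda:=\sigma_w^2(1+\alpha^2)/2<1. \tag{1}$$
This is the ordered phase (Poole et al. 2016; Schoenholz et al. 2017). Every entry of $k_l$ converges to the unique fixed point $q^*=\sigma_b^2/(1-\lambda)$.

Tsuchida et al. (2021) show that such a fixed point makes the infinitely deep GP prior a distribution over constant functions. We study what is left when the constants are removed.

**Definition 1.** The *cost* of a non-constant $f:\mathcal X\to\{-1,1\}$ is
$$H(f)=-\log \mathbb P\big(\operatorname{sign}F=f \;\big|\; \operatorname{sign}F\text{ is not constant}\big).$$

**Definition 2.** The *circuit size* $S(f)$ is the least number of nodes, including the $d$ inputs, in a circuit of two-input NAND gates that computes $f$. The *kernel complexity* is
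$$K(f)=\min\{\|g\|_{k_1}^2:\ f(x)g(x)\ge1\text{ for all }x\in\mathcal X\},$$
where $\|\cdot\|_{k_1}$ is the reproducing kernel Hilbert space norm of the one-hidden-layer kernel on $\mathcal X$. We put
$$M(f)=d+\min\{K(f),\,N+S(f)\}.$$

The symbols $c,C,C_i,N_0$ denote positive constants that depend only on $\alpha,\sigma_w,\sigma_b$. The values of $c$ and $C$ may change between occurrences. We always assume $N\ge N_0$.

## 2 Contributions and motivation

We make two contributions.

1. We show that $d+H(f)$ and $M(f)$ are polynomially equivalent for every non-constant $f$, uniformly over widths and over all sufficiently large depths (Theorem 3). The lower bound on the cost holds at every depth.
2. We develop a fixed point analysis at finite width. Its errors are small *relative to* the probability that the network is non-constant, which is exponentially small in $L$. The analysis remains valid when $L$ is arbitrarily large compared with $N$.

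### 2.1 Motivation for studying the cost

Valle-Pérez, Camargo and Louis (2019) argue from experiments and algorithmic information theory that the probability of a Boolean function under a random network falls rapidly with its complexity, and that this explains generalisation. Mingard et al. (2025) give further evidence. Rigorous results include a bias towards functions of low sensitivity at infinite width (De Palma, Kiani and Lloyd 2019), a bias towards unbalanced functions (Mingard et al. 2019), and a description of the kernel spectrum (Yang and Salman 2019).

Tsuchida et al. (2021) propose kernel fixed points as the mechanism behind this bias. Their degeneracy results concern the constant functions. A noiseless training set that contains both labels rules those functions out, and the posterior is then determined entirely by $H$. Whether a fixed point gives a useful simplicity bias is therefore a question about $H$.

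### 2.2 Motivation for studying finite width

Tsuchida et al. (2021) observe that finite networks follow the kernel dynamics, and ask why such networks can nevertheless outperform their GPs. The two terms in $M(f)$ give an answer for the prior. A network can realise $f$ through its random features, at a cost governed by $K(f)$. It can also arrange its early layers into a circuit, at a cost governed by $N+S(f)$. Theorem 3 says that no other way is cheaper by more than a polynomial.

## 3 New bounds on the prior

**Theorem 3.** *Assume (1). There are constants $C$ and $N_0$ such that for all $d\ge2$, $N\ge N_0$, $L\ge1$ and non-constant $f$,*
$$M(f)\le\big(d+H(f)\big)^C .$$
*If in addition $L\ge M(f)^C$, then*
$$H(f)\le M(f)^C .$$

The theorem combines two propositions, in which we omit the argument $f$.

**Proposition 4 (Circuits).**

- (a) *At every depth, $S\le(N+d+H)^C$.*
- (b) *If $L\ge CS^2$, then $H\le(N+S)^C$.*
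- (c) *$S\le(d+K)^C$.*

**Proposition 5 (Kernels).**

- (a) *At every depth, if $N\ge(d+H)^C$, then $K\le(d+H)^C$.*
- (b) *If $N\ge(d+K)^C$ and $L\ge CdK$, then $H\le CdK$.*

The proofs are in Appendices C and D, and use the analysis of §4.

*Proof of Theorem 3.* If the width condition of Proposition 5(a) holds, then $K$ is polynomial in $d+H$. Otherwise $N$ is polynomial in $d+H$, and so is $S$ by Proposition 4(a). This proves the first bound.

For the second, use Proposition 4(b) when $N+S\le K$. Now suppose $K<N+S$, so that $M=d+K$. If the width condition of Proposition 5(b) holds, use that result. Otherwise $N$ is polynomial in $M$. So is $S$, by Proposition 4(c), and Proposition 4(b) applies again. ∎

## 4 Fixed point analysis

The fixed point draws the representations of all inputs together, so later layers act almost linearly on their differences (§4.1). We show that these layers together behave as one Gaussian readout with a random scale, plus a term of rank one (§4.2). We then state the consequences of Theorem 3 for priors and posteriors (§4.3).

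For $u,v\in\mathbb R^N$ write $\langle u,v\rangle=\sigma_w^2\,u\cdot v/N$, with $d$ in place of $N$ for inputs. Let $\|\cdot\|$ be the associated norm, $|\cdot|$ the Euclidean norm, and $q(a)=\sigma_b^2+\|a\|^2$. Fix a base input $x_0\in\mathcal X$ and set
$$a_l=a_l(x_0),\qquad h_l=h_l(x_0),\qquad q_l=q(a_l),\qquad \Delta_l(x)=a_l(x)-a_l .$$
We write $\mathbb E_l$ and $\mathbb P_l$ for conditioning on the first $l$ layers.

### 4.1 Warm-up — linear response

Apply one random layer to fixed vectors $a,\tilde a$. Let $z=Wa+b$, $\tilde z=W\tilde a+b$ and $D=\|\tilde a-a\|^2$. With independent standard Gaussians $\zeta_i$, define
$$\Lambda=\frac{\sigma_w^2}{N}\sum_{i=1}^N\psi(\zeta_i)^2,\qquad \mu=\mathbb E\sqrt\Lambda .$$
Then $\mathbb E\Lambda=\lambda$ and $\mu\to\sqrt\lambda$ as $N\to\infty$. We take $N_0$ large enough that $\lambda^{3/5}\le\mu\le\lambda^{1/2}$.

For any fixed $v$,
$$\|\psi(z)\|^2\overset{\text{law}}=q(a)\Lambda,\qquad \|\psi'(z)\odot Wv\|^2\overset{\text{law}}=\|v\|^2\Lambda. \tag{2}$$
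The first identity is homogeneity. For the second, the law of $(z_i,(Wv)_i)$ is invariant under negation, so the sign of $z_i$ is uniform and independent of $|(Wv)_i|$. This symmetry is familiar from work on gradients in ReLU networks (Hanin and Nica 2020).

Splitting $\psi$ into its odd and even parts gives
$$\mathbb E\|\psi(\tilde z)-\psi(z)\|^2=\lambda D-\sigma_w^2(1-\alpha)^2\,\mathbb E\big[|z_1\tilde z_1|;\,z_1\tilde z_1<0\big]. \tag{3}$$
The odd part alone contributes at least $\lambda D/2$. Since the bias has a bounded density, $\mathbb P(z_1\tilde z_1<0\mid W)\le C|\tilde z_1-z_1|$. Hence
$$\max\{\lambda/2,\ \lambda-C\sqrt D\}\,D\ \le\ \mathbb E\|\psi(\tilde z)-\psi(z)\|^2\ \le\ \lambda D. \tag{4}$$
In particular $\mathbb E\|\Delta_l(x)\|^2\le C\lambda^l$. The remainder $r=\psi(\tilde z)-\psi(z)-\psi'(z)\odot(\tilde z-z)$ satisfies $|r_i|\le|\tilde z_i-z_i|\,\mathbf 1\{z_i\tilde z_i<0\}$ almost surely. The same density bound gives
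$$\mathbb E\|r\|^2\le CD^{3/2}. \tag{5}$$

For $1\le l\le L$, let $J_l(v)$ be the derivative of the output with respect to the activations of layer $l$, at $a_l$ and in direction $v$. It exists almost surely. The network linearised after layer $l$ is
$$F_l(x)=F(x_0)+J_l(\Delta_l(x)),\qquad\text{so that } F_L=F .$$

**Lemma 6.** *For $v$ determined by the first $l$ layers,*
$$\mathbb E_l|J_l(v)|=\sqrt{2/\pi}\,\mu^{L-l}\|v\|,\qquad \mathbb E_lJ_l(v)^2=\lambda^{L-l}\|v\|^2 .$$
*For every $x$,*
$$\mathbb E_l|F(x)-F(x_0)|\le\mu^{L-l}\|\Delta_l(x)\|,\qquad \mathbb E_l|F(x)-F_l(x)|\le C\mu^{L-l}\|\Delta_l(x)\|^{3/2}.$$

*Proof.* The two identities follow by iterating (2) and averaging over the output weights. They hold at any base point, so integration along the segment from $a_l$ to $a_l(x)$ gives the third claim.

For the last claim, $F_{j+1}(x)-F_j(x)=J_{j+1}(r_{j+1})$, where $r_{j+1}$ is the remainder in layer $j+1$. By (4), (5) and Jensen's inequality,
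$$\mathbb E_l|F(x)-F_l(x)|\le C\sum_{j=l}^{L-1}\mu^{L-j-1}\lambda^{3(j-l)/4}\|\Delta_l(x)\|^{3/2}.$$
This is a geometric series with ratio $\lambda^{3/4}/\mu\le\lambda^{3/20}$. ∎

We convert such estimates into probabilities using the output bias $b=b_{L+1}$. If $X$ and $X'$ do not involve $b$, then
$$\mathbb P\big(\operatorname{sign}(X+b)\ne\operatorname{sign}(X'+b)\mid\text{all other parameters}\big)\le C|X-X'|. \tag{6}$$
Summing over inputs and using Lemma 6, we obtain
$$\mathbb P(\operatorname{sign}F\ne\operatorname{sign}F_l)\le C2^d\mu^L\lambda^{3l/20}. \tag{7}$$
Lemma 10 below shows that $\mu^L$ is also the scale of the probability of being non-constant.

### 4.2 General analysis

Let $u$ be the gradient of the output with respect to $h_{l+1}$, at $x_0$. Put $U_l=|u|$ and $R_l=u\cdot h_{l+1}$. In particular $U_L=1$ and $R_L=F(x_0)$.

**Lemma 7.** *Conditionally on the first $l$ layers,*
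$$J_l(v)=U_l\,G_l(v)+R_l\,\frac{\langle v,a_l\rangle}{q_l}, \tag{8}$$
*where $G_l$ is a centred Gaussian linear functional, independent of $h_{l+1}$ and the layers after $l+1$, with*
$$\frac{\sigma_b^2}{q_l}\|v\|^2\le\operatorname{Var}G_l(v)\le\|v\|^2 .$$
*Moreover $\mathbb E_lU_l=\mu^{L-l}$, $\mathbb E_lU_l^2=\lambda^{L-l}$ and $\mathbb E_l|R_l|\le\mu^{L-l}\sqrt{q_l}$. For $2\le l\le L$,*
$$R_{l-1}=U_l\,G_l(a_l)+(1-\sigma_b^2/q_l)\,R_l. \tag{9}$$

*Proof.* Gaussian regression gives $W_{l+1}v=h_{l+1}\langle v,a_l\rangle/q_l+\tilde Wv$, where $\tilde W$ is independent of $h_{l+1}$ and has iid centred rows. Each entry of $\tilde Wv$ has variance $\|v\|^2-\langle v,a_l\rangle^2/q_l$, which lies in the stated range. The vector $u$ is a function of $h_{l+1}$ and the later layers. Set $G_l(v)=(u/|u|)\cdot\tilde Wv$, replacing $u/|u|$ by a fixed unit vector if $u=0$. Since $J_l(v)=u\cdot W_{l+1}v$, this proves (8).

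The moments of $U_l$ follow from Lemma 6 with $v\perp a_l$. The identity $\psi'(z)z=\psi(z)$ gives $R_{l-1}=J_l(a_l)$, which is (9). For $l<L$ it also gives $\mathbb E_l|R_l|\le\mu^{L-l-1}\mathbb E_l\|a_{l+1}\|=\mu^{L-l}\sqrt{q_l}$. The case $l=L$ is immediate. ∎

When $l<L$, none of $U_l,R_l,G_l$ involves the output bias. Let $Q=1+\sup_lk_l(1)$. The next lemma says that a function which is linearly separable in a small cloud of features has a good chance of reaching the output.

**Lemma 8.** *Let $1\le T<L$ and $j,B\ge1$. Let $\mathcal Y\ni x_0$ be a set of at most $2^j$ inputs on which $f$ is not constant. Suppose that the first $T$ layers satisfy the following for some $s>0$:*

- *$q_T\le Q$, and $\|\Delta_T(x)\|\le s$ on $\mathcal Y$;*
- *the convex hulls of the two classes of features $a_T(x)$, $x\in\mathcal Y$, are at distance at least $s/B$.*

*If $s\le\exp(-C_1B^2j)$, then $\mathbb P_T(\operatorname{sign}F=f\text{ on }\mathcal Y)\ge s^2\mu^{L-T}$.*

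The proof is in Appendix A.

We also need the geometry of the features in a wide network. Write $\bar D_l(x,y)=2k_l(1)-2k_l(x,y)$. For $\nu:\mathcal X\to\mathbb R$, write $k[\nu]=\sum_{x,y}\nu(x)\nu(y)k(x,y)$ and $|\nu|_1=\sum_x|\nu(x)|$.

**Lemma 9.** (a) *As a matrix on $\mathcal X$, $k_1\succeq cd^{-5}I$. If $\sum_x\nu(x)=0$ and $l\ge1$, then*
$$c\lambda^lk_1[\nu]\le k_l[\nu]\le Cd^5\lambda^lk_1[\nu].$$

(b) *There is a constant $\gamma>0$ with the following property. For each pair $x,y$, with probability at least $1-\exp(-N^{1/3})$, we have for all $l\le\min(L,N^{1/8})$ that*
$$|q(a_l(x))-k_l(1)|\le CN^{-\gamma}\le1,\qquad \big|\|a_l(x)-a_l(y)\|^2-\bar D_l(x,y)\big|\le CN^{-\gamma}\lambda^l .$$

**Lemma 10.** *At every depth, $c\mu^L\le\mathbb P(\operatorname{sign}F\text{ is not constant})\le C2^d\mu^L$.*

Both lemmas are proved in Appendix B.

For $l\le\min(L,N^{1/8})$, let $\mathcal E_l$ be the event that the bounds in Lemma 9(b) hold for all pairs up to layer $l$. It is determined by the first $l$ layers and fails with probability at most $4^d\exp(-N^{1/3})$. On $\mathcal E_l$ we have $q_l\le Q$ and $\|\Delta_l(x)\|^2\le C\lambda^l$.

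If $\sum_x\nu(x)=0$, then $\|\sum_x\nu(x)a_l(x)\|^2=-\frac12\sum_{x,y}\nu(x)\nu(y)\|a_l(x)-a_l(y)\|^2$. On $\mathcal E_l$, every such $\nu$ therefore satisfies
$$c\,k_1[\nu]-CN^{-\gamma}|\nu|_1^2\ \le\ \lambda^{-l}\Big\|\sum_x\nu(x)a_l(x)\Big\|^2\ \le\ Cd^5k_1[\nu]+CN^{-\gamma}|\nu|_1^2. \tag{10}$$

### 4.3 Simple priors and non-degenerate posteriors

The first consequence of Theorem 3 is a simplicity bound that does not involve the size of the network.

**Corollary 11.** *For all $N\ge N_0$, all $L$ and all non-constant $f$,*
$$\mathbb P(\operatorname{sign}F=f)\le e^{-H(f)}\le\exp\big(d-S(f)^{c}\big).$$

*Proof.* Proposition 4(c) gives $S\le M^C$. Now apply Theorem 3. ∎

Tsuchida et al. (2021) ask whether the infinite-depth limit commutes with the Bayesian update. They show that the GP regression posterior is degenerate when the noise variance is positive. Noiseless classification behaves differently.

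**Corollary 12.** *Let $f$ be non-constant and $L\ge M(f)^C$. Draw $n$ inputs independently from any distribution and label them by $f$. Draw a network from the prior conditioned on fitting these labels. If*
$$n\ge\frac{M(f)^C+\log(3/\delta)}{\varepsilon},$$
*then its test error is at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* We use the standard Occam argument (see Buzaglo et al. 2024). Call a function bad if its error exceeds $\varepsilon$. The posterior mass of the bad functions is at most
$$\mathbf 1\{\text{a bad constant fits}\}+e^{H(f)}\sum_{g\text{ bad, non-constant}}e^{-H(g)}\,\mathbf 1\{g\text{ fits}\}.$$
The expectation of this quantity is at most $(2+e^{H(f)})e^{-\varepsilon n}$. Apply Theorem 3. ∎

Thus the prior collapses onto the constants as $L\to\infty$, while the number of examples needed stays bounded.

**Example, narrow and wide networks.** Consider a sequence of non-constant functions with $d\to\infty$, at depths $L\ge M^C$. If $N$ is polynomial in $d$, the cost is polynomial exactly when the circuit size is. If $N$ grows faster than every polynomial, the cost is polynomial exactly when the kernel complexity is. Letting $N\to\infty$ at fixed $d$ and $L$ shows that Theorem 3 also holds for the GP, with $M=d+K$.

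**Example, parity.** Let $f$ be the product of $\lfloor d/2\rfloor$ coordinates, so that $S=O(d)$. Under the uniform measure, all $\binom d{\lfloor d/2\rfloor}$ such products are eigenfunctions of $k_1$ with the same eigenvalue. The eigenvalues of $k_1$ sum to $k_1(1)$, and $fg\ge1$ forces $\mathbb E_x[fg]\ge1$. Hence $K\ge c2^d/d$. Taking $g=f$ and using Lemma 9(a) gives $K\le Cd^52^d$. At large depth, $d+H$ is therefore polynomially equivalent to $d+\min\{N,2^d\}$. The cost of parity is polynomial in $d$ at polynomial width and exponential in $d$ for the GP.

## 5 Discussion and conclusion

We determined the cost of every non-constant Boolean function in deep ordered ReLU networks, up to a polynomial. The kernel fixed point acts as a stopping rule. By (7) and Lemma 10, a function of cost $H$ is already a linear threshold function of the features after $O(d+H)$ layers. The remaining layers multiply all non-constant probabilities by roughly the same factor $\mu^L$, which cancels in the posterior.

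The closest earlier results bound from below the prior mass of a small teacher inside a large student. Buzaglo et al. (2024) treat quantised deep networks and continuous two-layer networks. Madhow and Wang (2026) treat deep ReLU networks with uniformly distributed weights. Their bounds are one-sided and grow with the depth of the student. We use the same idea of fixing parameters near those of a teacher, but only in the first $O(S^2)$ layers.

Xiao, Pennington and Schoenholz (2020) study kernel predictors at large depth and infinite width. Alexander et al. (2025) show that width can harm random interpolation in matrix factorisation, as it does here for the cost of parity. Vaintrob and Hänni (2026) study how learnability depends on width under the mean-field scaling, which is a different prior.

Our results have several limitations. We have not optimised the exponents. Corollary 12 bounds the number of noiseless examples, and says nothing about the time needed to sample the posterior. Assumption (1) excludes He initialisation, and with it the bias-free LReLU example of Tsuchida et al. (2021). Finally, identity (2) uses homogeneity, so the proof does not cover the ELU or the GELU. It would be interesting to find the analogue of $M(f)$ for those activations.

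## References

Alexander, Y.; Slutzky, Y.; Ran-Milo, Y.; and Cohen, N. 2025. Do neural networks need gradient descent to generalize? A theoretical study. *NeurIPS*.

Buzaglo, G.; Harel, I.; Nacson, M. S.; Brutzkus, A.; Srebro, N.; and Soudry, D. 2024. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. *ICML*.

Cho, Y.; and Saul, L. K. 2009. Kernel methods for deep learning. *NeurIPS*.

Daniely, A.; Frostig, R.; and Singer, Y. 2016. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*.

De Palma, G.; Kiani, B. T.; and Lloyd, S. 2019. Random deep neural networks are biased towards simple functions. *NeurIPS*.

Hanin, B.; and Nica, M. 2020. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics* 376.

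Madhow, S.; and Wang, Y.-X. 2026. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009.

Matthews, A. G. de G.; Rowland, M.; Hron, J.; Turner, R. E.; and Ghahramani, Z. 2018. Gaussian process behaviour in wide deep neural networks. *ICLR*.

Mingard, C.; Rees, H.; Valle-Pérez, G.; and Louis, A. A. 2025. Deep neural networks have an inbuilt Occam's razor. *Nature Communications* 16.

Mingard, C.; Skalse, J.; Valle-Pérez, G.; Martínez-Rubio, D.; Mikulik, V.; and Louis, A. A. 2019. Neural networks are a priori biased towards Boolean functions with low entropy. arXiv:1909.11522.

Muroga, S.; Toda, I.; and Takasu, S. 1961. Theory of majority decision elements. *Journal of the Franklin Institute* 271.

Neal, R. M. 1995. *Bayesian learning for neural networks*. Ph.D. thesis, University of Toronto.

Novikoff, A. B. 1962. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata* 12.

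Poole, B.; Lahiri, S.; Raghu, M.; Sohl-Dickstein, J.; and Ganguli, S. 2016. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.

Schoenholz, S. S.; Gilmer, J.; Ganguli, S.; and Sohl-Dickstein, J. 2017. Deep information propagation. *ICLR*.

Siegelmann, H. T.; and Sontag, E. D. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* 50.

Tsuchida, R.; Pearce, T.; van der Heide, C.; Roosta, F.; and Gallagher, M. 2021. Avoiding kernel fixed points: Computing with ELU and GELU infinite networks. *AAAI*. arXiv:2002.08517.

Vaintrob, D.; and Hänni, K. 2026. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735.

Valle-Pérez, G.; Camargo, C. Q.; and Louis, A. A. 2019. Deep learning generalizes because the parameter-function map is biased towards simple functions. *ICLR*.

Xiao, L.; Pennington, J.; and Schoenholz, S. S. 2020. Disentangling trainability and generalization in deep neural networks. *ICML*.

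Yang, G.; and Salman, H. 2019. A fine-grained spectral perspective on neural networks. arXiv:1907.10599.

## Appendix A Proof of Lemma 8

We condition on the first $T$ layers and drop the subscript from $U_T,R_T,G_T$. Let $m=L-T$, and let $F^\circ=F(x_0)-b$ be the output at $x_0$ without its bias.

**The scale.** Take $v_T\perp a_T$ with $\|v_T\|=1$. Let $v_i$ be its image under the derivative of layers $T+1,\dots,i$ at $x_0$. By (2) and Cauchy–Schwarz, $y_i=\mathbb E[\|v_i\|\|a_i\|]$ satisfies
$$y_{i+1}\le\lambda\,\mathbb E[\|v_i\|\sqrt{q_i}]\le\lambda(\sigma_b\mu^{i-T}+y_i).$$
Since $\lambda/\mu\le\lambda^{2/5}$ and $q_T\le Q$, we get $y_L\le C\mu^m$. Averaging over the output weights gives $\mathbb E|J_T(v_T)F^\circ|\le y_L$.

By Lemma 7, $J_T(v_T)$ is $U$ times a standard Gaussian that is independent of $(U,F^\circ)$. Thus $\mathbb E[U|F^\circ|]\le C\mu^m$. Define $\mathcal G=\{|F^\circ|\le A,\ U\le A,\ |R|\le AU\}$. Then
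$$\mathbb E[U;\mathcal G^c]\le A^{-1}\,\mathbb E\big[U|F^\circ|+U^2+|R|\big]\le C\mu^m/A .$$
Fix a constant $A$ for which $\mathbb E[U;\mathcal G]\ge\mu^m/2$.

**The direction.** By separation of the convex hulls, there is a function $g(x)=g(x_0)+\langle\theta,\Delta_T(x)\rangle$ with $fg\ge1$ on $\mathcal Y$ and $\|\theta\|\le2B/s$. It changes sign on $\mathcal Y$, so $|g(x_0)|\le2B$.

Set $\tau=C_2s\sqrt j$, with $C_2$ large enough that two things hold. On $\mathcal G$, the second term of (8) at $v=\Delta_T(x)$ has modulus at most $U\tau/4$. Also, $\max_{\mathcal Y}|G(\Delta_T(x))|\le\tau/4$ with probability at least $1/2$.

By the Cameron–Martin formula and Jensen's inequality, translating a symmetric set by a vector of Cameron–Martin norm $t$ multiplies its centred Gaussian measure by at least $e^{-t^2/2}$. For the shift $\tau\langle\theta,\cdot\rangle$, Lemma 7 gives $t^2\le Q\tau^2\|\theta\|^2/\sigma_b^2\le CB^2j$. Hence
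$$\max_{x\in\mathcal Y}\big|G(\Delta_T(x))-\tau\langle\theta,\Delta_T(x)\rangle\big|\le\tau/4 \tag{11}$$
holds with probability at least $e^{-CB^2j}$, independently of $(U,R,F^\circ,b)$.

**The offset.** Suppose that $\mathcal G$ and (11) hold and that $|F(x_0)-U\tau g(x_0)|<U\tau/2$. Then $|F_T-U\tau g|<U\tau$ on $\mathcal Y$, so $\operatorname{sign}F_T=f$ there.

For large $C_1$ we have $\tau B\le1$. The condition on $F(x_0)$ then asks $b$ to lie in an interval of length $U\tau$ inside $[-C,C]$, which has probability at least $cU\tau$. Combining the three steps with (6) and Lemma 6,
$$\mathbb P_T(\operatorname{sign}F=f\text{ on }\mathcal Y)\ge\mu^m\big(cs\,e^{-CB^2j}-C2^js^{3/2}\big).$$
This is at least $s^2\mu^m$ when $C_1$ is large. ∎

## Appendix B Kernels and feature geometry

### B.1 Proof of Lemma 9(a)

By the Hermite expansion (Daniely, Frostig and Singer 2016), $k_{l+1}=g_l(k_l)$ for a power series $g_l$ with non-negative coefficients. So $k_l(\rho)=\sum_mc_{l,m}\rho^m$ with $c_{l,m}\ge0$. Applying (4) at $\rho=0$ gives
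$$\sum_{m\ge1}c_{l,m}=k_l(1)-k_l(0)\le C\lambda^l. \tag{12}$$

Expanding $g_l$ about $k_l(0)\ge0$ shows that $c_{l+1,m}\ge g_l'(k_l(0))\,c_{l,m}$ for $m\ge1$. With $Z,\tilde Z$ as in §1 at $\rho=0$,
$$g_l'(k_l(0))=\sigma_w^2\,\mathbb E[\psi'(Z)\psi'(\tilde Z)]=\lambda-\tfrac12\sigma_w^2(1-\alpha)^2\,\mathbb P(Z\tilde Z<0).$$
The last probability is at most $\min\{1/2,C\lambda^{l/2}\}$, so $g_l'(k_l(0))\ge\lambda\max\{1/2,1-C\lambda^{l/2}\}$. Multiplying these bounds gives
$$c_{l,m}\ge c\lambda^lc_{1,m}\qquad(l,m\ge1). \tag{13}$$

Next we bound $c_{1,m}$. Let $\beta=\sigma_b^2/(\sigma_b^2+\sigma_w^2)$ and $t=\beta+(1-\beta)\rho$. By the arc-cosine formula (Cho and Saul 2009), $k_1''(\rho)$ is a positive multiple of $(1-t^2)^{-1/2}$. All its coefficients in $\rho$ are positive, because $0<\beta<1$. It equals $(1-\rho)^{-1/2}$ times a function that is analytic on a disc of radius greater than one and positive at $\rho=1$. By Darboux's theorem its $m$th coefficient has order $m^{-1/2}$. As $c_{1,0}$ and $c_{1,1}$ are also positive, $c_{1,m}\ge c(m+1)^{-5/2}$ for all $m$.

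Let $P_m$ be the positive semi-definite matrix on $\mathcal X$ with entries $(x\cdot y/d)^m$. Let $P$ be the permutation matrix of $x\mapsto-x$. For $m\ge m_0=2d^2$, the entries of $P_m$ with $y\ne\pm x$ have modulus at most $e^{-4d}$. So $P_m$ is within $1/2$ of $I+(-1)^mP$ in operator norm. This gives $P_{m_0}+P_{m_0+1}\succeq I$, and $P_m\preceq3I$ for $m\ge m_0$. Therefore
$$k_1\succeq cd^{-5}I,\qquad k_1\succeq cd^{-5}P_m\quad\text{for every }m .$$
If $\sum_x\nu(x)=0$, then $k_l[\nu]=\sum_{m\ge1}c_{l,m}P_m[\nu]$. The upper bound now follows from (12), and the lower bound from (13). ∎

### B.2 Proof of Lemma 9(b)

Let $D_l=\|a_l(x)-a_l(y)\|^2$ and $t=N^{-1/4}$. Given layer $l$, each of $q(a_{l+1}(x))$, $q(a_{l+1}(y))$ and $D_{l+1}$ is an average of $N$ iid terms. By (2) and (4), the sub-exponential norm of each term is at most $C$ times its mean.

By Bernstein's inequality, all three quantities are within a factor $1\pm t$ of their conditional means for the first $N^{1/8}$ layers, outside an event of probability $6N^{1/8}e^{-c\sqrt N}\le\exp(-N^{1/3})$. We work outside this event.

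The variance recursion is affine with slope $\lambda<1$, so both variances stay within $Ct$ of $k_l(1)$. By (4), $D_l$ and $\bar D_l$ are at most $C\lambda^l$.

The expectation on the right of (3) equals $\sqrt{q\tilde q}\,(\sin\vartheta-\vartheta\cos\vartheta)/\pi$. Here $q,\tilde q$ are the two variances and $\cos\vartheta=(q+\tilde q-D)/(2\sqrt{q\tilde q})$. This is Lipschitz in $(q,\tilde q,D)$ when the variances lie in $[\sigma_b^2,Q]$. Hence $|D_l-\bar D_l|\le C^lt$. For a small enough $c$, this is at most $N^{-1/8}\lambda^l$ whenever $l\le l_0=\lfloor c\log N\rfloor$.

For $l\ge l_0$, (4) shows that $D_l/\lambda^l$ and $\bar D_l/\lambda^l$ each change by at most $C(t+\lambda^{l/2})$ in one step. Their total change up to layer $N^{1/8}$ is at most $C(N^{-1/8}+\lambda^{l_0/2})\le CN^{-\gamma}$. ∎

### B.3 Proof of Lemma 10

The upper bound follows from (6) and the third claim of Lemma 6 with $l=1$, summed over $x$.

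For the lower bound take $\mathcal Y=\{x_0,-x_0\}$. Multiplying the bounds in (4) gives $c\lambda^l\le\bar D_l\le C\lambda^l$ for this pair. By Lemma 9(b), with probability at least $1/2$ we have $q_l\le Q$ and $c\lambda^l\le\|\Delta_l(-x_0)\|^2\le C\lambda^l$ for all $l\le\min(L,N^{1/8})$. Fix a constant $T$ with $C\lambda^T\le e^{-2C_1}$, and take $N_0\ge T^8$.

If $L>T$, apply Lemma 8 with $j=B=1$ and $s=\|\Delta_T(-x_0)\|$. If $L\le T$, then on the same event the two outputs are conditionally Gaussian, with bounded variances and covariance determinant at least $\sigma_b^2\|\Delta_L(-x_0)\|^2\ge c$. Their signs then differ with probability at least $c$. ∎

## Appendix C Proof of Proposition 4

We use two facts.

*Threshold functions.* A linear threshold function of $r$ bits has a representation with integer weights of size $2^{O(r\log r)}$ (Muroga, Toda and Takasu 1961). It therefore has a circuit of size polynomial in $r$.

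*Perturbation.* Suppose that two networks have parameters bounded by $B\ge1$, and that their parameters and slopes $\alpha$ differ by at most $\epsilon$. Induction on $l$ shows that their activations in layer $l$ differ in each coordinate by at most
$$\epsilon\,\big(2B(N+d+1)\big)^l. \tag{14}$$

### C.1 Part (a)

We may assume $H<\infty$. Let $T\ge1$ be an integer and $l=\min(T,L)$. Round $\alpha$ and each parameter of the first $l$ layers towards zero, to a multiple of $2^{-j}$ in $[-j,j]$. Call the resulting features $\check a(x)$.

Let $B$ be the maximum of one and the moduli of these parameters. Then (14) applies with $\epsilon=2^{-j}+B\,\mathbf 1\{B>j\}$. Since $B$ has Gaussian tails, some $j$ polynomial in $T+N+d$ gives $\mathbb E\|\check a(x)-a_l(x)\|\le\lambda^T$.

The rounded network can be evaluated exactly in dyadic arithmetic by a circuit of size polynomial in $T+N+d$. The function
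$$\check f(x)=\operatorname{sign}\big(F(x_0)+J_l(\check a(x)-a_l)\big)$$
is a linear threshold function of the output bits of that circuit. So $S(\check f)\le(T+N+d)^C$ for every draw of the parameters. By (6), (7) and Lemma 6, and since $F_l=F$ when $l=L$,
$$\mathbb P(\check f\ne\operatorname{sign}F)\le C2^d\mu^Le^{-cT}.$$

Lemma 10 gives $\mathbb P(\operatorname{sign}F=f)\ge ce^{-H}\mu^L$. For $T=\lceil C(d+H)\rceil$ this exceeds the previous bound, so $\check f=f$ for some draw. ∎

### C.2 Part (b)

We simulate the circuit with a constant number of neurons per layer. As in Siegelmann and Sontag (1995), bits are stored in the digits of one number.

Let $y_1,y_2,\dots\in\{-1,1\}$ be the values of the nodes in topological order, starting with the inputs, and let $+1$ mean true. After $i$ nodes, store $z=\sum_{k\le i}3^{-k}y_k$. For $i=d$ this is linear in $x$. Every such sum has sign $y_1$ and modulus in $[1/6,1/2]$, and $3z-y_1$ stores the remaining digits. We have
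$$\operatorname{sign}z=3\big(|z+\tfrac16|-|z-\tfrac16|\big)\ \text{ for }|z|\ge\tfrac16,\qquad \operatorname{NAND}(y,y')=\operatorname{sign}\frac{1-y-y'}6 .$$
Also $|z|=(\psi(z)+\psi(-z))/(1-\alpha)$, and $z=\psi(z+C)-C$ for $|z|\le C$.

To evaluate a gate, copy $z$ and remove digits from the copy until both arguments have been read. Then compute the NAND and append it to $z$. In total this takes $O(S^2)$ layers of at most $N_0$ neurons, with parameters bounded by $C$. Set the parameters of unused neurons to zero. One further layer, numbered $T\le CS^2$, produces
$$a_T(x)=\eta\,\mathbf 1\{f(x)=1\}\,e_1,$$
where $e_1$ is the first coordinate vector. Choose $\eta=e^{-Cd}$ so that $s:=2\|\eta e_1\|\le\exp(-16C_1d)$.

By (14), changing each parameter by at most $\epsilon=\exp(-(N+S)^C)$ moves each feature by at most $s/8$ in norm. The hypotheses of Lemma 8 then hold with $\mathcal Y=\mathcal X$, $j=d$ and $B=4$.

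The first $T$ layers have at most $TN(N+d+1)$ parameters. Each lies within $\epsilon$ of its target with probability at least $\epsilon e^{-C(N+d)}$. So for $L>T$,
$$\mathbb P(\operatorname{sign}F=f)\ge\exp\big(-(N+S)^C\big)\,\mu^L .$$
Divide by the upper bound in Lemma 10. ∎

### C.3 Part (c)

The perceptron algorithm with kernel $k_1$ makes at most $k_1(1)K$ updates before it classifies all of $\mathcal X$ correctly (Novikoff 1962). So $f=\operatorname{sign}\sum_if(x_i)k_1(x_i,\cdot)$, with at most $CK$ terms. Each term depends only on the Hamming distance to $x_i$. Hence $f$ is a linear threshold function of at most $CK(d+1)$ bits, each of which tests one Hamming distance and has a circuit of size polynomial in $d$. ∎

## Appendix D Proof of Proposition 5

### D.1 Part (a)

Let $T\ge C_3d$ be an integer and put $n=T^{40}$. Suppose that
$$K>(2+k_1(1))\,n,\qquad N\ge n^{C_3},$$
where $C_3$ is large. We will show that
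$$\mathbb P(\operatorname{sign}F=f)\le C2^d\mu^Le^{-cT}. \tag{15}$$
For $T=\lceil C(d+H)\rceil$ with $C$ large, (15) contradicts the bound $\mathbb P(\operatorname{sign}F=f)\ge ce^{-H}\mu^L$ from Lemma 10. So $N\ge n^{C_3}$ forces $K\le Cn$, which is the claim.

We only use layers $l\le\min(2T,L)$. For these, $\mathbb P(\mathcal E_l^c)\le e^{-T^2}$.

**Step 1: a witness for the kernel complexity.** Start from $g=0$. While some $x$ has $f(x)g(x)<1$, add $f(x)k_1(x,\cdot)$ to $g$. Each update increases $\|g\|_{k_1}^2$ by at most $2+k_1(1)$, so at least $n$ updates occur. Let $\nu(x)$ be $f(x)$ times the number of the first $n$ updates made at $x$. Then
$$|\nu|_1=n,\qquad k_1[\nu]\le Cn .$$

Since $k_1-\sigma_b^2$ is positive semi-definite, $|\sum_x\nu(x)|\le C\sqrt n$. Lemma 9(a) gives $\sum_x\nu(x)^2\le Cd^5n$. By Cauchy–Schwarz, the support $\mathcal S$ of $\nu$ satisfies $cn/d^5\le|\mathcal S|\le n$.

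Let $v_l=\sum_x\nu(x)\Delta_l(x)$. Applying (10) to $\nu-(\sum_x\nu(x))\delta_{x_0}$ shows that on $\mathcal E_l$,
$$\|v_l\|^2\le Cd^5n\lambda^l .$$

**Step 2: typical readouts.** Condition on the first $l$ layers and assume $\mathcal E_l$. Let $V\subset\mathbb R^{\mathcal S}$ be the orthogonal complement of the constant vector and the vector $(\langle\Delta_l(x),a_l\rangle)_{x\in\mathcal S}$. Call $G_l$ *typical* if both of the following hold.

1. $|G_l(\Delta_l(x))|\le T\lambda^{l/2}$ for all $x$, $|G_l(v_l)|\le T\|v_l\|$, and $|G_l(a_l)|\le T$.
2. The projection of $(G_l(\Delta_l(x)))_{x\in\mathcal S}$ onto $V$ has squared length at least $c\lambda^ld^{-10}n$.

The first condition fails with probability at most $C2^de^{-cT^2}$.

For the second, take $\omega\in V$. It sums to zero and satisfies $|\omega|_1^2\le n|\omega|^2$. By Lemmas 7 and 9(a) and by (10), the variance of $\sum_x\omega(x)G_l(\Delta_l(x))$ is at least $c\lambda^ld^{-5}|\omega|^2$. So the squared length of the projection stochastically dominates $c\lambda^ld^{-5}\chi^2_{|\mathcal S|-2}$. The second condition, with a small enough constant, therefore fails with probability at most $e^{-c|\mathcal S|}$.

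In total, $G_l$ is atypical with probability at most $e^{-cT^2}$.

**Step 3: a typical readout can give $f$ only if $U_l$ is small.** Suppose that $\mathcal E_l$ holds, $G_l$ is typical and $\operatorname{sign}F_l=f$. Put $Y=TU_l+|R_l|$. By (8), $|J_l(\Delta_l(x))|\le C\lambda^{l/2}Y$ for all $x$. As $F_l$ changes sign,
$$\max_x|F_l(x)|\le C\lambda^{l/2}Y. \tag{16}$$
On $\mathcal S$, the value $\nu(x)$ is a non-zero integer with the sign of $F_l(x)$. Therefore
$$\sum_{x\in\mathcal S}|F_l(x)|\le\sum_x\nu(x)F_l(x)=F(x_0)\sum_x\nu(x)+J_l(v_l)\le C\lambda^{l/2}d^{5/2}\sqrt n\,Y .$$
By (8), the projection of $(F_l(x))_{x\in\mathcal S}$ onto $V$ is $U_l$ times the projection in condition 2. Combining this with the last two displays,
$$c\lambda^ld^{-10}n\,U_l^2\le\sum_{x\in\mathcal S}F_l(x)^2\le C\lambda^ld^{5/2}\sqrt n\,Y^2 .$$
Thus $T^{10}U_l\le Cd^7(TU_l+|R_l|)$. For large $C_3$, this implies
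$$T^2U_l\le|R_l|. \tag{17}$$

**Step 4: the case $L\le2T$.** Take $l=L$. Then (17) reads $|F(x_0)|\ge T^2$, which on $\mathcal E_L$ has probability at most $2e^{-cT^4}$. So $\mathbb P(\operatorname{sign}F=f)\le Ce^{-cT^2}$. This implies (15), because $\mu^L\ge\lambda^{2T}$.

**Step 5: the case $L>2T$.** We discard three events.

- $\mathcal E_{2T}$ fails and $F$ changes sign. By (6), Lemma 6 and Cauchy–Schwarz, this has probability at most $C2^d\mu^{L-2T}e^{-T^2/2}$.
- $\operatorname{sign}F\ne\operatorname{sign}F_l$ for some $T\le l\le2T$. By (7), this has probability at most $C2^d\mu^Le^{-cT}$.
- For some $T\le l\le 2T$, the event $\mathcal E_l$ holds, $F_l$ changes sign and $G_l$ is atypical.

To bound the third event, fix $l$ and condition on the first $l$ layers. By (6), its probability is at most
$$C\sum_x\mathbb E_l\big[|J_l(\Delta_l(x))|;\ G_l\text{ atypical}\big].$$
Since $G_l$ is independent of $(U_l,R_l)$, Lemma 7 and Cauchy–Schwarz bound this by $C2^d\mu^{L-l}e^{-cT^2}$. The total probability of the three events is therefore within the bound (15).

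On the rest of $\{\operatorname{sign}F=f\}$, inequality (17) holds for every $T\le l\le2T$. For these $l$, the variance $q_l$ is close to $q^*$, and $1-\sigma_b^2/q^*=\lambda$. So when $C_3$ is large, (9) gives
$$|R_{l-1}|\le\big(T^{-1}+1-\sigma_b^2/q_l\big)|R_l|\le\lambda^{9/10}|R_l|\qquad(T<l\le2T).$$
Using (16) and (17) at $l=T$, we conclude that
$$|F(x_0)|\le C\lambda^{T/2}|R_T|\le C\lambda^{7T/5}|R_{2T}| .$$
As $2T<L$, the variable $R_{2T}$ does not involve the output bias. By the density bound on that bias and Lemma 7, the last event has probability at most
$$C\lambda^{7T/5}\,\mathbb E|R_{2T}|\le C\lambda^{7T/5}\mu^{L-2T}\le C\mu^L\lambda^{T/5}.$$
This proves (15). ∎

### D.2 Part (b)

Note that $K\ge1/k_1(1)$. Let $\nu=p_+-p_-$, where $p_\pm$ are probability vectors supported on $f^{-1}(\pm1)$. The minimiser $g$ in Definition 2 satisfies $\sum_x\nu(x)g(x)\ge2$. By Cauchy–Schwarz, $k_1[\nu]\ge4/K$.

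Take $T=\lceil C_4dK\rceil$. For $N\ge(d+K)^C$, we have $T\le N^{1/8}$ and $\mathbb P(\mathcal E_T)\ge1/2$. On $\mathcal E_T$, inequality (10) shows that the convex hulls of the two classes are at distance at least $c\lambda^{T/2}/\sqrt K$.

We apply Lemma 8 with $j=d$, $s=C\lambda^{T/2}$ and $B=C\sqrt K$. Its condition on $s$ holds when $C_4$ is large. For $L>T$ it gives
$$\mathbb P(\operatorname{sign}F=f)\ge c\lambda^T\mu^L .$$
By Lemma 10, $H\le C(T+d)\le CdK$. ∎
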